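\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mopt}{M_{\mathrm{opt}}}
\newcommand{\Mrand}{M_{\mathrm{rand}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{flushright}
{\large\bf The Best of the $n!$ Orders in Pairwise Sequential Randomization}
\end{flushright}
\bigskip

\begin{quote}
{\em SUMMARY:} Pairwise sequential randomization (PSR) puts $n$ units in a
random order and assigns them two at a time, using a coin that favors the
better balanced assignment with probability $q$. When the covariates are
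available in advance, the order could be chosen instead. We study how much
this choice can gain, for $p$ normal covariates with known covariance matrix,
a fixed $q\in(1/2,1)$, and an order fixed before any coin is tossed. For all
even $n>2p$, the expected Mahalanobis distance under the best order is within
constant factors of $p^2n^{-1-4/p}$, compared with $p^2/n$ under a random
order. The lower bound holds for every rule whose pair assignment
probabilities lie in $[1-q,q]$. When $p=o(n)$, the random order is
asymptotically optimal for PSR, including the leading constant, if and only if
$p/\log n\to\infty$ and $q\le 1/2+\sqrt{\pi}/4\approx0.943$. The proof gives a
lower bound that holds simultaneously for all $n!$ orders, and constructs a
better order whenever either condition fails.
\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}\label{sec:intro}

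A biased coin improves covariate balance while leaving each decision to chance
(Efron, 1971). Qin, Li, Ma and Hu (2016) used this device for continuous
covariates in their pairwise sequential randomization (PSR). They showed that,
for a fixed number of normal covariates, the Mahalanobis distance between the
treatment groups is $O_p(n^{-1})$. In their main setting every unit is
available at the outset, and the first step of PSR shuffles the units. They
remark that the $n!$ possible sequences perform similarly, and that the bias
$q$ of the coin has no effect on their theoretical results. This raises the
question of whether the shuffle can be replaced by something better.

The subsequent theory of such procedures treats units that arrive as an
independent sequence (Ma et al., 2020, 2024). For a diverging number $p=o(n)$
of covariates, Tao and Zhang (2026) bound the expected squared norm of the
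signed covariate sum under a biased coin between orders $p^2$ and
$n^{\epsilon}p^{2-\epsilon}$, under moment and eigenvalue conditions. In online
vector balancing, Fiedler et al.\ (2026) identify the exact limiting optimum
for $n$ Gaussian vectors in dimension $n$. In these works the next unit is
independent of the past. That independence is lost once the order may depend
on all the covariates.

At the other extreme are designs that optimize the assignment itself. Greedy
pair switching makes the difference in covariate means $O_p(n^{-1-2/p})$ for
fixed $p$ (Krieger et al., 2019). Matching the units first improves this to
$O_p(n^{-4})$ for one uniform covariate (Krieger et al., 2020). The best
assignment has an imbalance that is exponentially small in $n/p$ (Turner et
al., 2020). These designs do not require each pair to be decided by a coin, so
they do not tell us what PSR can achieve.

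In this article we keep the coin of PSR and optimize the order, which also
determines the pairing. For normal covariates with known covariance matrix and
fixed $q<1$, the findings are: (i) the best order has expected Mahalanobis
distance of order $p^2n^{-1-4/p}$ whenever $n>2p$, and no other coin with
probabilities in $[1-q,q]$ improves this rate; (ii) when $\log n\ll p\ll n$ and
$q\le q_c=1/2+\sqrt\pi/4$, no order improves even the leading constant of the
shuffle; and (iii) both thresholds are sharp, since for $p=o(n)$ some order
gains at least a constant factor if $p=O(\log n)$ or $q>q_c$. The value
$q=0.75$ used by Qin et al.\ (2016) lies below $q_c$.

Section \ref{sec:order} states these results. Section \ref{sec:effect}
translates them into the precision of the estimated treatment effect. Section
\ref{sec:discussion} discusses their scope, and Section \ref{sec:appendix}
contains the proofs.

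\section{Pairwise Sequential Randomization in a Chosen Order}\label{sec:order}

\subsection{The Procedure and Its Best Rate}

Let $n$ be even, and let the covariates
$\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$ be independent
$N(0,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma$ known and nonsingular.
Put $z_i=\Sigma^{-1/2}\boldsymbol x_i$. Fix $q\in(1/2,1)$ and write
$\rho=2q-1$. These assumptions are in force throughout. The procedure is as
follows.
\begin{enumerate}
\item[(1)] Choose a permutation $\sigma$ of the units, possibly depending on
$\boldsymbol X$. Put $d_t=(z_{\sigma(2t-1)}-z_{\sigma(2t)})/\sqrt2$ for
$t\le n/2$.
\item[(2)] Give the two units of each pair opposite treatments. Write
$\eps_t=1$ if unit $\sigma(2t-1)$ receives treatment 1 and $\eps_t=-1$
otherwise, and let $S_t=\sum_{s\le t}\eps_sd_s$.
\item[(3)] Set $\eps_1=1$. For $t\ge2$, toss a coin with
\begin{equation}\label{eq:coin}
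\E[\eps_t\mid \boldsymbol X,\sigma,\eps_1,\dots,\eps_{t-1}]
=-\rho\,\sign\ip{S_{t-1}}{d_t}.
\end{equation}
\end{enumerate}
The final Mahalanobis distance is
\[
M(n)=\frac n4(\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2)^T\Sigma^{-1}
(\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2)=\frac2n|S_{n/2}|^2 .
\]
Rule \eqref{eq:coin} picks the assignment with the smaller distance with
probability $q$, so a uniformly random $\sigma$ gives the original PSR. For a
fixed $\sigma$, let $\bar M(\sigma)=\E[M(n)\mid\boldsymbol X]$ be the average
over the coins. We compare
\[
\Mrand=\E\Big[\frac1{n!}\sum_\sigma\bar M(\sigma)\Big]
\qquad\text{and}\qquad
\Mopt=\E\Big[\min_\sigma\bar M(\sigma)\Big].
\]

\begin{theorem}[Best rate]\label{thm:rate}
There are $c,C>0$, depending only on $q$, such that for all $p\ge1$ and all
even $n>2p$,
\[
c\,p^2n^{-1-4/p}\le\Mopt\le C\,p^2n^{-1-4/p},
\qquad c\,p^2n^{-1}\le\Mrand\le C\,p^2n^{-1}.
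\]
Moreover, for $u>0$, the following holds outside a set of $\boldsymbol X$ of
probability at most $\{4u/(1-\rho^2)^4\}^{p^2/2}$. For every order, and every
rule that gives each $\eps_t$ with $t\ge2$ conditional probabilities in
$[1-q,q]$ given $\boldsymbol X$ and the earlier signs,
$\E[M(n)\mid\boldsymbol X]>u\,p^2n^{-1-4/p}$.
\end{theorem}

With one covariate, a change of order alone takes PSR from $n^{-1}$ to
$n^{-5}$. With two, it gives $n^{-3}$. The order that achieves this is
explicit: it ends with pairs that share a cell of successively finer grids.
For fixed $p$ the rate corresponds to that of greedy pair switching, although
here every pair after the first is still decided by a coin. The rules covered
by the lower bound may look ahead at all the remaining pairs.

\subsection{When Is the Random Order Optimal?}

The factor $n^{-4/p}$ is bounded below once $p$ is of order $\log n$, and the
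question then concerns constants. Let $\Phi$ and $\phi$ be the standard normal
distribution function and density, and define
\[
\kappa(q)=\inf_{\theta\in\mathbb R}
\big[1-\rho^2\{2\Phi(\theta)-1\}^2\big]^2e^{\theta^2},
\qquad q_c=\frac12+\frac{\sqrt\pi}4 .
\]

\begin{theorem}[Lower bound for all orders]\label{thm:lower}
Suppose that $p/\log n\to\infty$ and $p/n\to0$. Under rule \eqref{eq:coin},
\[
\min_\sigma\bar M(\sigma)\ge\{\kappa(q)-o_p(1)\}\frac{\pi p^2}{4\rho^2n},
\qquad\text{whereas}\qquad
\Mrand=\{1+o(1)\}\frac{\pi p^2}{4\rho^2n}.
\]
Furthermore, $\kappa(q)=1$ if and only if $q\le q_c$.
\end{theorem}

The formula for $\Mrand$ is a routine drift calculation, and the content of
the theorem is its first inequality. By choosing among about $n^2$ pairs, the
experimenter can give $d_t$ a component of order $\sqrt{\log n}$ in any one
direction. Thus $d_t$ need not behave like a fresh normal vector. Nevertheless,
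for $q\le q_c$ this freedom is asymptotically worthless. The next theorem shows
that neither threshold can be moved.

\begin{theorem}[Optimality of the random order]\label{thm:iff}
Suppose that $n\to\infty$ and $p=p(n)=o(n)$. Then
\[
\frac{\Mopt}{\Mrand}\to1
\quad\text{if and only if}\quad
\frac p{\log n}\to\infty\ \text{ and }\ q\le q_c .
\]
If $p=O(\log n)$ or $q>q_c$, then $\limsup\Mopt/\Mrand<1$.
\end{theorem}

We explain informally where $q_c$ comes from. Split $S_{t-1}$ into a part that
can be predicted from the covariates and a part, of length $Rp$, that is due
to the coins. In high dimension the order can exploit only the first part. It
can thereby shift $\ip{S_{t-1}}{d_t}$ by some number $\theta$ of standard
deviations. The squared length of the second part then changes on average by
$p$ times
\begin{equation}\label{eq:F}
F(R,\theta)=1-\rho^2\{2\Phi(\theta)-1\}^2-4\rho\,\phi(\theta)R .
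\end{equation}
A shift makes the sign more predictable, so that it adds less noise. It also
makes the sign less responsive to the noise already present. At equilibrium,
the first effect can outweigh the second exactly when $\rho^2>\pi/4$, that is,
when $q>q_c$.

To prove the lower bound, we run many copies of the coins on the same order
and follow the distance of each copy from the span of the previous ones. The
choice of order carries a limited amount of information, which the copies have
to share. This use of the chain rule for entropy is related to the
conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). For
$q>q_c$, we build an order that creates a predictable imbalance at the start,
preserves it through almost the whole sample, and uses it to shift the last
$O(p)$ decisions.

\section{Treatment Effect Estimation}\label{sec:effect}

Let $T_i$ indicate treatment 1. Consider the linear model of Qin et al.\
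(2016),
\[
y_i=\mu_1T_i+\mu_2(1-T_i)+\boldsymbol x_i^T\boldsymbol\beta+e_i ,
\]
where the errors are independent of each other, of the covariates and of the
assignments, with mean zero and variance $\sigma_e^2$. Let $\hat\tau$ be the
difference in mean outcomes, and let $\tau=\mu_1-\mu_2$.

\begin{corollary}\label{cor:mse}
For $b>0$, with the infimum taken over all ways of choosing the order from the
covariates in Step (1),
\[
\inf\ \sup_{\boldsymbol\beta^T\Sigma\boldsymbol\beta\le b^2}
n\,\E(\hat\tau-\tau)^2=4\sigma_e^2+\frac{4b^2}p\,\Mopt .
\]
For the random order, the supremum is given by the same formula with $\Mrand$.
\end{corollary}

For $n>2p$, ordering can therefore reduce the excess over $4\sigma_e^2$ from
order $b^2p/n$ to order $b^2pn^{-1-4/p}$, and no further. If
$\log n\ll p\ll n$ and $q\le q_c$, the random order already attains the minimax
excess up to a factor $1+o(1)$.

\section{Discussion}\label{sec:discussion}

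For normal covariates, the shuffle in PSR loses a power of $n$ when $p$ is
fixed. It loses nothing asymptotically when $\log n\ll p\ll n$, unless the coin
is nearly deterministic. Just above $q_c$ the possible gain is small:
numerically, $\kappa(0.95)\approx0.997$, while $\kappa(0.99)\approx0.74$. Our
order for $q>q_c$ serves to locate the threshold and is not meant for practice.

We have not determined the limit of $\Mopt/\Mrand$ when $q>q_c$, or when $p$ is
proportional to $\log n$. We use the population covariance matrix, as in the
definition of PSR, and do not treat its replacement by the sample covariance
matrix. Finally, the order is fixed before the coins are tossed. Choosing each
pair after seeing the earlier assignments gives a larger class of designs, to
which our lower bounds do not apply.

\section{APPENDIX}\label{sec:appendix}

Positive constants $c,C$ may change from line to line and never depend on $n$
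or $p$. Put $R_0=\sqrt{\pi/8}/\rho$, so that $2R_0^2=\pi/(4\rho^2)$. When we
study a stretch of consecutive pairs, we renumber them from 1 and call the
initial state $S_0$. By symmetry, fixing the very first sign does not affect
the law of $|S_t|$.

Under \eqref{eq:coin}, $\eps_t\ip{S_{t-1}}{d_t}$ has nonpositive conditional
mean. Hence the conditional mean increments of $|S|^2$ and $|S|^4$ are at most
$|d|^2$ and $6|S|^2|d|^2+|d|^4$. For any order, induction gives
\begin{equation}\label{eq:crude}
\E[|S_N|^4\mid\boldsymbol X,\sigma,S_0]
\le3\Big(|S_0|^2+\sum_{t\le N}|d_t|^2\Big)^2 .
\end{equation}

\subsection{Three Drift Lemmas}

The first lemma uses the exponential drift method of Hajek (1982).

\begin{lemma}\label{lem:drift}
Let $S_0,d_1,\dots,d_N$ be independent. Suppose that each $d_t$ has independent
symmetric coordinates with $\E d_{ti}^2\ge c_0\delta^2$ and
$\E e^{\lambda d_{ti}}\le e^{\lambda^2\delta^2/2}$ for all $\lambda$. For every
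sufficiently small $\eta>0$, there are $c,C$ depending only on $q,c_0,\eta$
such that, under \eqref{eq:coin},
\[
\E[e^{\eta|S_N|/\delta}\mid S_0]\le e^{Cp}\{1+e^{\eta|S_0|/\delta-cN}\}.
\]
Suppose instead that $\delta=1$ and that the first coordinates $d_{t1}$ are
constants in $[-1,1]$, with $|S_{01}|+\sum_t|d_{t1}|\le L$, the other
coordinates being as before. Then the bound holds with $p+L$ in place of $p$.
\end{lemma}

\begin{proof}
Rescale to $\delta=1$, and set $L=0$ in the first case. For $B\ge2$ let
$D=B(p+L)$ and $V(S)=(|S|^2+D^2)^{1/2}$. Then
\[
V(S+\eps d)-V(S)\le W:=\frac{\eps\ip Sd}{V(S)}+\frac{|d|^2}{2D},
\]
and $\E e^{c|W|}\le C$ uniformly. If $|S|\ge D$, the part of $S$ in the random
coordinates has length at least $|S|/2$. Symmetry and a comparison of second
and fourth moments then give $\E|\ip Sd|\ge c|S|$, so
$\E W\le-c\rho+1/(2B)$. Fix $B$ to make this negative. For small $\eta$ we get
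$\E e^{\eta W}\le e^{-c}$ when $|S|\ge D$. Otherwise $V(S)\le2D$. In both cases,
\[
\E e^{\eta V(S+\eps d)}\le e^{-c}e^{\eta V(S)}+Ce^{2\eta D}.
\]
Iterate, and use $|S|\le V(S)\le|S|+D$.
\end{proof}

The next lemma lets us inspect some units, save the useful ones for the end,
and dispose of the others.

\begin{lemma}\label{lem:clean}
For every sufficiently small $\eta>0$ there is $\alpha>0$ with the following
property. Fix a set of $n_0\le\alpha n$ units, with $n_0$ even. Process any
even number of them, selected and ordered without looking at the other $n-n_0$
units. Then process those other units in index order. The resulting state $S$
satisfies $\E e^{\eta|S|}\le e^{Cp}$.
\end{lemma}

\begin{proof}
Let $Z$ be the $n_0\times p$ matrix of the inspected $z_i$. After the first
part, the state has length at most $\sqrt{n_0}\|Z\|$. The bound
$\E\|Z\|\le\sqrt{n_0}+\sqrt p$ and Gaussian concentration give
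$\E\exp(\eta\sqrt{n_0}\|Z\|)\le e^{2n_0+p}$ for $\eta\le1$. Apply Lemma
\ref{lem:drift} with $N\ge n/4$, taking $\alpha\le\min(1/2,c/8)$.
\end{proof}

\begin{lemma}\label{lem:equil}
Let $d_1,\dots,d_N$ be independent $N(0,I_p)$ vectors, independent of $S_0$.
Suppose that $\E e^{\eta|S_0|}\le e^{Cp}$ for a fixed $\eta>0$. If $p\to\infty$
and $N/p\to\infty$, then $|S_N|^2/p^2\to R_0^2$ in $L^2$.
\end{lemma}

\begin{proof}
Let $x_t=|S_t|^2/p^2$. By Lemma \ref{lem:drift}, each moment of $x_t$ is
bounded uniformly over $t\ge N/2$. The increment $x_{t+1}-x_t$ has conditional
mean $(1-\sqrt{x_t}/R_0)/p$ and conditional second moment at most
$C(1+x_t)/p^2$. Thus, for $t\ge N/2$, $v_t=\E(x_t-R_0^2)^2$ satisfies
\[
v_{t+1}\le v_t-\frac2p\E\frac{(x_t-R_0^2)^2}{R_0(\sqrt{x_t}+R_0)}+\frac C{p^2}
\le v_t-\frac{cv_t^2}p+\frac C{p^2},
\]
where the last step uses Cauchy--Schwarz. Since $N/p\to\infty$, $v_N\to0$.
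\end{proof}

\subsection{The Best Rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
{\bf Part I: lower bounds.}
Let $D$ be the $p\times p$ matrix whose columns are the last $p$ differences.
Given $\boldsymbol X$ and the earlier signs, let $\Omega$ be the covariance
matrix of the last $p$ signs. Each sign has conditional variance at least
$1-\rho^2$ given its predecessors, so its linear prediction error is at least
as large. Therefore $\det\Omega\ge(1-\rho^2)^p$. Also $\tr\Omega\le p$.

Suppose that $\E[|S_{n/2}|^2\mid\boldsymbol X]\le\lambda p$. For some value of
the earlier signs we then have $\tr(D^TD\Omega)\le\lambda p$, and so
$\tr\{(D^TD+\lambda I)\Omega\}\le2\lambda p$. The arithmetic--geometric mean
inequality gives
\begin{equation}\label{eq:det}
\det(I+DD^T/\lambda)\le\{2/(1-\rho^2)\}^p .
\end{equation}
This condition no longer involves the rule.

For positive definite $A$ and $b>p/2$,
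\[
\int_{\mathbb R^p}\det(A+vv^T)^{-b}\,dv
=(\det A)^{-b+1/2}\,\pi^{p/2}\,\frac{\Gamma(b-p/2)}{\Gamma(b)} .
\]
Integrate the columns of $D$ one at a time, starting with $b=2p$. At each step
$b-p/2\ge p+1/2$, so the ratio of gamma functions is at most $p^{-p/2}$. Hence
$\int\det(I+DD^T)^{-2p}\,dD\le(\pi/p)^{p^2/2}$. For a fixed choice of the last
$2p$ units, $D$ has density at most $(2\pi)^{-p^2/2}$. It follows that
\eqref{eq:det} has probability at most
\[
\Big\{\frac{8\lambda}{(1-\rho^2)^4p}\Big\}^{p^2/2}.
\]
There are at most $n^{2p}=(n^{4/p})^{p^2/2}$ such choices. Taking
$\lambda=upn^{-4/p}/2$ proves the last assertion of the theorem, and a small
$u$ gives the lower bound on $\Mopt$. Omitting the union bound gives the lower
bound on $\Mrand$.

\medskip\noindent{\bf Part II: upper bounds.}
Lemma \ref{lem:drift} gives $\Mrand\le Cp^2/n$. For $\Mopt$ we use levels
$k=1,\dots,K$, and write $j=K-k$ and $\delta_k=2^{-k}$. Level $k$ receives
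$g_k=A(p+j)$ groups of $2\lceil10\cdot3^p2^{kp/2}\rceil$ units each. All groups
are disjoint, and the integer $A$ is chosen below. The total number of units is
at most $C_1^p2^{Kp/2}$, where $C_1$ depends on $A$. Let $K$ be the largest
integer for which this bound is at most $\alpha n$. Then
$2^{-K}\le Cn^{-2/p}$. If $K<1$, the random order already proves the claim, so
assume $K\ge1$.

At level $k$, divide $[0,1)^p$ into cubes of side $\delta_k$. Label each unit
of that level by the cube containing $z_i$, or as lying outside. From each
group in which two units share a cube, save the first such pair. Process all
unsaved units as in Lemma \ref{lem:clean}. Then process the saved pairs of
levels $1,\dots,K$ in turn.

A unit lies in $[0,1)^p$ with probability at least $3^{-p}$. By Chebyshev's
inequality and the birthday bound, each group supplies a pair with probability
at least $1/2$. So level $k$ supplies at least $g_k/4$ pairs, except with
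probability $e^{-g_k/8}$. Given all the labels, the saved differences are
independent of each other and of the unsaved units. At level $k$ their
coordinates are independent, symmetric and bounded by $\delta_k$, with variance
at least $c_0\delta_k^2$ for an absolute $c_0$. Thus Lemma \ref{lem:drift}
applies to each level.

Let $G_k$ be the event that $|S|\le B(p+j)\delta_k$ after level $k$, where
level 0 consists of the unsaved units. Lemma \ref{lem:clean} gives
$P(G_0^c)\le e^{Cp-\eta B(p+K)}$. For $k\ge1$,
\[
P(G_{k-1}\setminus G_k)\le e^{-g_k/8}
+e^{Cp-\eta B(p+j)}\{1+e^{2\eta B(p+j+1)-cg_k/4}\}.
\]
Choose $B$, and then $A$, so that each of these bounds is at most
$3e^{-6(p+j)}$, with $j=K$ for $G_0^c$. On $G_{k-1}$, the triangle inequality
bounds the length of the final state by $C\sqrt p\,(p+j)2^j\delta_K$. The same
expression with $j=K$ bounds its unconditional $L^4$ norm. Splitting $G_K^c$
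according to the first failure, and using Cauchy--Schwarz for $G_0^c$, we get
\[
\E|S_{n/2}|^2\le B^2p^2\delta_K^2
+C\delta_K^2\sum_{j\ge0}p(p+j)^24^je^{-3(p+j)}\le Cp^2n^{-4/p}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for All Orders}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:equil} gives the formula for $\Mrand$. For $s=|\theta|/\sqrt2$,
comparison of derivatives shows that
\[
\frac\pi4\{2\Phi(\theta)-1\}^2=\Big(\int_0^se^{-t^2}dt\Big)^2\le1-e^{-s^2}.
\]
So $\kappa(q)=1$ when $\rho^2\le\pi/4$. Near zero, the function defining
$\kappa$ is $1+(1-4\rho^2/\pi)\theta^2+O(\theta^4)$, so $\kappa(q)<1$ otherwise.

Put $R_*=R_0\sqrt{\kappa(q)}$. Since $R_0=1/\{4\rho\phi(0)\}$, the function in
\eqref{eq:F} satisfies
\begin{equation}\label{eq:Fpos}
F(R,\theta)\ge(1-\rho^2)(1-R/R_*)
\qquad(0\le R\le R_*,\ \theta\in\mathbb R).
\end{equation}
Suppose that the lower bound is false. Then there are $0<x_0<x_1<R_*^2$ such
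that, along a subsequence, the event
\[
\mathcal A=\{\text{some order has }\E[|S_{n/2}|^2\mid\boldsymbol X]\le x_0p^2\}
\]
has probability bounded away from zero. Fix a large integer $T$ and let $m=Tp$.
Choose integers $J\to\infty$ and $k$ with $J\log n=o(k)$ and $k=o(p)$. Let
$\mathcal N$ be an $n^{-5J}$-net of the ball of radius $n^2$ in $\mathbb R^p$,
with $\log|\mathcal N|=O(Jp\log n)=o(kp)$.

\medskip\noindent{\bf Part I: properties shared by all orders.}
With probability tending to one, the following hold for the differences of
every collection of disjoint pairs.
\begin{enumerate}
\item[(a)] $\big||d|^2/p-1\big|\le C\sqrt{(\log n)/p}$.
\item[(b)] $|\sum_{i=1}^Jv_i\ip{d_i}{d_0}|>n^{-4J}$ for all nonzero
$v\in\{-1,0,1\}^J$.
\item[(c)] If $D=(d_1,\dots,d_p)$, $s\in\mathcal N$ and
$E\in\{\pm1\}^{p\times k}$, then $Y=s\boldsymbol 1^T+DE$ satisfies
$\det(Y^TY)\ge(cp)^k\det(E^TE)$.
\end{enumerate}
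Property (a) follows from the chi-square tail bound. For (b), condition on
$d_0$ with $|d_0|\ge1$. The sum is then normal with variance at least one, and
the union bound is $n^{2J+2}3^Jn^{-4J}\to0$.

For (c), project the columns of $Y$ on a hyperplane orthogonal to $s$. If $E$
has rank $k$, this bounds $\det(Y^TY)/\det(E^TE)$ below by a variable
distributed as a product of independent $\chi^2_{p-1},\dots,\chi^2_{p-k}$
variables. Each factor has moment of order $-p/4$ at most $(C/p)^{p/4}$. For
small $c$, the product is therefore below $(cp)^k$ with probability at most
$4^{-kp}$. The number of choices is at most
$n^{2p}|\mathcal N|2^{kp}=2^{kp+o(kp)}$, which proves (c).

\medskip\noindent{\bf Part II: copies and their relative entropy.}
Condition on $\mathcal A$ and (a)--(c), and use a minimizing order. Run the
procedure until $m$ pairs remain, and call their differences $d_1,\dots,d_m$.
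Let $s$ be the current state and $\hat s$ a nearest point of $\mathcal N$. By
(a), $|s-\hat s|\le n^{-5J}$. From $s$, run $k$ copies of the procedure with
independent coins, obtaining signs $\eps_t^j$. Put
\[
Y_t^j=\hat s+\sum_{i\le t}\eps_i^jd_i\qquad(j=1,\dots,k).
\]
Then $\E|Y_m^j|^2\le(x_0+o(1))p^2$.

Let $P$ be the joint law of $\hat s$, the $d_t$ and the $\eps_t^j$. Define a
reference law $Q$ as follows: $\hat s$ is uniform on $\mathcal N$, the $d_t$
are independent $N(0,I_p)$ vectors independent of $\hat s$, and each copy
applies \eqref{eq:coin} to $Y_{t-1}^j$. We claim that the Kullback--Leibler
divergence satisfies
\begin{equation}\label{eq:KL}
\KL(P\|Q)=o(kp).
\end{equation}
A union bound over the identities of the last $2m$ units shows that the
likelihood ratio of $(\hat s,d_1,\dots,d_m)$ is at most
$C|\mathcal N|n^{2m}=e^{o(kp)}$. Given $(\boldsymbol X,s)$, a true coin differs
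from the reference coin only if the true inner product has absolute value at
most $n^{-4J}$. For $t>J$, given the signs of a copy before time $t-J$,
property (b) shows that at most one pattern of its next $J$ signs leads to this
event at time $t$. The event therefore has probability at most $q^J$. The
divergence between two coins is at most $\log\{q/(1-q)\}$, so the signs
contribute at most $Ck(J+mq^J)=o(kp)$. By convexity, this bound survives
averaging over $(\boldsymbol X,s)$ given $(\hat s,d_1,\dots,d_m)$. This proves
\eqref{eq:KL}.

Let $G_t$ be the Gram matrix of $Y_t^1,\dots,Y_t^k$. We next show that, with
$P$-probability tending to one,
\begin{equation}\label{eq:range}
\det G_p\ge(cp^2)^k\qquad\text{and}\qquad\det G_m\le(p^3/k)^k .
\end{equation}
The second bound follows from $\E\tr G_m=O(kp^2)=o(p^3)$. For the first, let
$E$ contain the first $p$ signs of the copies. Given $(\boldsymbol X,s)$, its
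columns are independent, and each takes any given value with probability at
most $q^p$. In a subspace of dimension less than $k$, cover the ball of radius
$\sqrt p$ by at most $(3/\sqrt c)^k$ balls of radius $\sqrt{cp}$. A sign vector
within $\sqrt{cp}$ of the subspace differs in at most $4cp$ places from the
sign pattern of one of the centers. For small $c$, such vectors have total
probability at most $e^{-c'p}$. So, with probability tending to one, each
column is at distance at least $\sqrt{cp}$ from the span of its predecessors.
Then $\det(E^TE)\ge(cp)^k$, and (c) gives \eqref{eq:range}.

From now on we also condition on $G_p$ being nonsingular. This event is
determined by the first $p$ steps and has probability tending to one. The
conditioning thus changes our bounds on expectations, and on the conditional
divergences of later steps, by a factor $1+o(1)$.

\medskip\noindent{\bf Part III: the span of the copies moves slowly.}
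Fix $t>p$, and write $d=d_t$, $\eps^j=\eps_t^j$ and $Y^j=Y_{t-1}^j$. Formula
\eqref{eq:update} below shows inductively that the $Y^j$ are almost surely
linearly independent. Let $u_1,\dots,u_k$ be their Gram--Schmidt basis. Put
\[
g_j=\ip{u_j}d,\qquad d^{(j)}=d-\sum_{i<j}g_iu_i,\qquad
\ell_j=p\log\frac{|d^{(j)}|^2}{|d^{(j+1)}|^2}.
\]
Let $\bar\E$ denote expectation under $P$ with $(t,j)$ drawn uniformly from
$\{p+1,\dots,m\}\times\{1,\dots,k\}$. For quantities indexed by $(t,j)$,
convergence in probability refers to this law.

Under $Q$, the variables $e^{-\ell_j/p}$ are independent over $(t,j)$, with
laws $\mathrm{Beta}((p-j)/2,1/2)$. Hence $\E_Qe^{\ell_j/4}\le C$. Apply the
inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$, conditionally on the first $p$
steps, to $f=\frac18\sum_{t,j}\ell_j1\{\ell_j>K\}$. By \eqref{eq:KL}, for each
fixed $K\ge0$,
\begin{equation}\label{eq:UI}
\bar\E[\ell_j1\{\ell_j>K\}]\le Ce^{-K/8}+o(1).
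\end{equation}
So $\ell_j$ is asymptotically uniformly integrable. By (a), $g_j^2\le2\ell_j$.

Let $w$ be the vector in the span of the $Y^j$ with $\ip w{Y^j}=\eps^j$ for all
$j$. Step $t$ applies the linear map $v\mapsto v+\ip wv d$ to every copy. Put
\[
\nu=|w|^2|d^{(k+1)}|^2,\qquad \omega=|d|^2/|d^{(k+1)}|^2-1 ,
\]
so that $\ip wd^2\le\omega\nu$. Computing in an orthonormal basis of the span
that contains $w/|w|$, we find
\begin{equation}\label{eq:update}
\frac{\det G_t}{\det G_{t-1}}=(1+\ip wd)^2+\nu
\ge\frac1{1+2\omega}+\frac\nu2\ge\frac{1+\nu/2}{(1+\omega)^2}.
\end{equation}
Now $\log(1+\omega)=\sum_j\ell_j/p$, so \eqref{eq:UI} gives
$\E\sum_t\log(1+\omega)=O(k)=o(p)$. By \eqref{eq:range},
$\log(\det G_m/\det G_p)\le k\log(Cp/k)=o(p)$ with probability tending to one.
Hence $\sum_t\log(1+\nu/2)=o_p(p)$. At a uniformly chosen step, therefore,
\begin{equation}\label{eq:slow}
\omega\to0,\qquad\nu\to0,\qquad p|w|^2\to0\qquad\text{in probability}.
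\end{equation}

\medskip\noindent{\bf Part IV: the distance from the previous copies.}
Fix $j$, and write $g=g_j$ and $\ell=\ell_j$. Let $V$ be the span of
$Y^1,\dots,Y^{j-1}$, and write
\[
Y^j=\sum_{i<j}a_iY^i+ru_j,\qquad \bar\eps=\sum_{i<j}a_i\eps^i,\qquad
b=\eps^j-\bar\eps,\qquad R=r/p,\qquad x=R^2 .
\]
Primes denote the values after step $t$. Then
\[
r'=\min_{v\in V}\big|ru_j+(b-\ip wv)d-v\big| .
\]
Allowing an arbitrary coefficient of $d$ gives
\begin{equation}\label{eq:rough}
x'\ge x(1-g^2/|d^{(j)}|^2)=xe^{-\ell/p}.
\end{equation}

For a sharper bound, let $w_V$ be the projection of $w$ on $V$. Put
$\chi=\ip{w_V}d$, $\lambda=|d^{(j)}|^2/p$ and $\zeta=b-\ip wv$. The vector
being minimized has component $ru_j+\zeta d^{(j)}$ orthogonal to $V$, and its
inner product with $w_V$ is $\zeta(1+\chi)-b$. Therefore
\begin{align*}
p(x'-x)&\ge\min_\zeta\Big[2\zeta Rg+\lambda\zeta^2
+\frac{\{\zeta(1+\chi)-b\}^2}{p|w|^2}\Big]\\
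&=\frac{\{b+(1+\chi)Rg/\lambda\}^2}{p|w|^2+(1+\chi)^2/\lambda}
-\frac{R^2g^2}\lambda .
\end{align*}
Since $\chi^2\le\omega\nu$, property (a) and \eqref{eq:slow} give $\chi\to0$
and $\lambda\to1$ in probability. Thus
\begin{equation}\label{eq:fine}
p(x'-x)\ge\{1-o_p(1)\}(b+Rg)^2-\{1+o_p(1)\}R^2g^2 .
\end{equation}

Define the truncations
\[
\Delta=\min\{p(x'-x),K\},\qquad
f_K=\min\{(b+Rg)^2,K\}-R^2\min(g^2,K).
\]
On $\{x<x_1\}$, the quantity $(f_K-\Delta)_+$ is at most $K+x_1\ell$ by
\eqref{eq:rough}, and at most $x_1g^21\{g^2>K\}+o_p(1)$ by \eqref{eq:fine}.
So \eqref{eq:UI} yields
\begin{equation}\label{eq:trunc}
\bar\E[(f_K-\Delta)_+1\{x<x_1\}]\le Ce^{-K/16}+o(1).
\end{equation}

Let $\mathcal F_{tj}$ be generated by $\hat s$, all differences and signs
before step $t$, and $(g_i,\eps^i)_{i<j}$. Both $R$ and $\bar\eps$ are
$\mathcal F_{tj}$-measurable. Under $Q$, given $\mathcal F_{tj}$, the variable
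$g$ is standard normal, and $\eps^j$ has mean $-\rho\sign(g+\theta)$ given $g$,
for an $\mathcal F_{tj}$-measurable $\theta$. With $W=\eps^j+Rg$, direct
calculation gives
\[
\Var_Q(W\mid\mathcal F_{tj})-R^2=F(R,\theta).
\]
Let $\tilde\eps$ be $\bar\eps$ clipped to $[-\sqrt K/2,\sqrt K/2]$. Then
\[
\min\{(W-\bar\eps)^2,K\}\ge(W-\tilde\eps)^2-4W^21\{|W|>\sqrt K/2\}.
\]
By \eqref{eq:Fpos}, for all large $K$ and on $\{x<x_1\}$, it follows that
\[
\E_Q[f_K\mid\mathcal F_{tj}]\ge a:=\tfrac12(1-\rho^2)(1-\sqrt{x_1}/R_*)>0 .
\]
Let $H_{tj}$ be the divergence between the laws of $(g,\eps^j)$ given
$\mathcal F_{tj}$ under $P$ and under $Q$. The chain rule and \eqref{eq:KL}
give $\bar\E H_{tj}\to0$. By Pinsker's inequality, on $\{x<x_1\}$,
\begin{equation}\label{eq:pinsker}
\E_P[f_K\mid\mathcal F_{tj}]\ge a-CK\sqrt{H_{tj}} .
\end{equation}

\medskip\noindent{\bf Part V: conclusion.}
Let $U(x)=(x_1-x)_+^2$. Considering the cases $x<x_1$ and $x\ge x_1$
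separately, and using \eqref{eq:rough}, we obtain
\[
U(x')\le U(x)-\frac2p(x_1-x)_+\Delta+\frac{K^2}{p^2}+x_1^2\min(1,\ell/p)^2 .
\]
By \eqref{eq:UI}, the last term has $\bar\E$-expectation $o(1/p)$. Let $U_t$ be
the expectation of $U(x)$ after step $t$, averaged over $j$. Since
$(x_1-x)_+\ge U(x)/x_1$, bounds \eqref{eq:trunc} and \eqref{eq:pinsker} give
\[
U_t\le\Big(1-\frac{2a}{x_1p}\Big)U_{t-1}+\delta_t,\qquad
\delta_t\ge0,\qquad\sum_{t=p+1}^m\delta_t\le CTe^{-K/16}+o(1).
\]
Hence $\limsup U_m\le x_1^2e^{-2a(T-1)/x_1}+CTe^{-K/16}$. This is arbitrarily
small if we take $T$, and then $K$, large. On the other hand, the final
distance $r$ of copy $j$ is at most $|Y_m^j|$, so Jensen's inequality gives
$\liminf U_m\ge(x_1-x_0)^2$. This contradiction proves the theorem.
\end{proof}

\subsection{Orders That Beat the Random Order}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Sufficiency follows from Theorem \ref{thm:lower} and $\Mopt\le\Mrand$. For the
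remaining claims we pass to subsequences. It is enough to show that
$\limsup\Mopt/\Mrand<1$ in three cases: $p$ is bounded; $p\to\infty$ with
$p\le C_2\log n$; and $p/\log n\to\infty$ with $q>q_c$. Theorem \ref{thm:rate}
settles the first case. In the other two, by Lemma \ref{lem:equil}, we need an
order with $\limsup\E|S_{n/2}|^2/p^2<R_0^2$. It may use auxiliary randomness.

In the second case, inspect $2\lfloor\alpha n/2\rfloor$ units. Mark each one
independently with probability $\exp(-\lambda|z_i|^2/2)$, where
$\lambda=1/(2C_2)$. The unconditional chance of a mark is
$(1+\lambda)^{-p/2}\ge n^{-1/4}$. Save the first $2\lfloor\sqrt n\rfloor$
marked units for the end, or save none if there are too few. Process the
other units as in Lemma \ref{lem:clean}. The event that there are too few has
probability $o(1)$ and contributes $o(p^2)$. Given the marks, the saved units
are independent $N(0,I/(1+\lambda))$ vectors, independent of the rest. After
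rescaling, Lemma \ref{lem:equil} gives
$\E|S_{n/2}|^2/p^2\to R_0^2/(1+\lambda)$.

We now treat the third case. The order has three stages.

\medskip\noindent{\bf Part I: creating a predictable imbalance.}
This stage has $N_1=\lfloor\delta p\rfloor$ pairs, for a small
$\delta\in(0,1/2)$. Start with the first two units, and write
$\mu_t=d_1+\dots+d_t$ and $u_t=\mu_t/|\mu_t|$. To choose $d_{t+1}$, inspect $H$
new pairs, keep the one that minimizes $\ip d{u_t}$, and reject the others.
Then $d_{t+1}=-\alpha_tu_t+g_t$. Given the past, $\alpha_t$ is the maximum of
$H$ independent standard normals, and $g_t$ is an independent standard normal
vector in $u_t^\perp$.

Consider the conditions
\begin{equation}\label{eq:cone}
|S_t|^2\le4pt,\qquad|\mu_t|^2\le4pt,\qquad\ip{S_t}{\mu_t}\ge\rho pt/8 .
\end{equation}
They imply $\ip{S_t}{u_t}\ge\rho\sqrt{pt}/16\ge\rho|S_t|/32$. Fix $H$ so large
that $\ip{S_t}{d_{t+1}}<0$ then has conditional probability at least $3/4$. In
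that case $\eps_{t+1}$ has conditional mean at least $\rho/2$. The three
quantities in \eqref{eq:cone} have increments
\[
|d|^2+2\eps\ip Sd,\qquad|d|^2+2\ip\mu d,\qquad
\eps|d|^2+\eps\ip\mu d+\ip Sd .
\]
Under \eqref{eq:cone}, the inner products have conditional $L^2$ norm at most
$C\sqrt\delta\,p$, and $|d|^2-p$ has $L^2$ norm $O(\sqrt p)$. For small
$\delta$ and large $p$, the conditional means of the increments are therefore
at most $2p$, at most $2p$, and at least $\rho p/4$, respectively. Their
conditional variances are at most $Cp^2$.

Fix $t_0$. With probability at least $(1-q)^{t_0}-o(1)$, the first $t_0$ signs
are all $+1$ and the three quantities at time $t_0$ lie in $[pt_0/2,2pt_0]$.
Starting from this event, stop when \eqref{eq:cone} first fails. A failure at
time $t$ requires one of the three martingale parts to exceed $\rho pt/8$ in
absolute value. By the H\'ajek--R\'enyi inequality for martingales, the
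probability that this ever happens is at most $C\sum_{t>t_0}t^{-2}$, which is
below $1/2$ for large $t_0$. Thus, with $e=u_{N_1}$,
\begin{equation}\label{eq:seed}
\liminf P(\ip{S_{N_1}}e\ge cp)>0 .
\end{equation}
Also $|S_{N_1}|\le p$ with probability tending to one. Indeed, $|S_{N_1}|^2$ is
at most $\sum|d_t|^2=\{\delta+o_p(1)\}p^2$ plus a martingale whose variance is
at most $4\sum_t\E\ip{S_{t-1}}{d_t}^2=O(p^3)$.

\medskip\noindent{\bf Part II: preserving it.}
Let $B=\lfloor\log p\rfloor$, and let $T$ be a large constant. Reserve
$2B\lfloor Tp/B\rfloor$ uninspected units for the last stage. Sort the rejected
units by $\ip e{z_i}$ and process them in that order. Then do the same with the
remaining $n-O(p)$ uninspected units.

Let $\mathcal E$ be the event that $\sum|\ip e{d_t}|\le p^{2/3}$ over this
stage, and that $|\ip e{d_t}|\le1$ throughout the second list. By telescoping,
the sum is at most $4\max_i|z_i|=O_p(\sqrt p)$. The largest spacing of a normal
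sample tends to zero in probability. So $P(\mathcal E)\to1$. On $\mathcal E^c$
we use a random order instead. By Lemma \ref{lem:drift} and Cauchy--Schwarz,
this contributes $o(p^2)$ to $\E|S_{n/2}|^2$.

Let $S'$ and $S''$ be the states after the two lists. By \eqref{eq:crude},
$|S_{N_1}|$ and $|S'|$ have fourth moments $O(p^4)$. Condition on everything up
to $S'$ and on the $e$-coordinates of the second list. Its differences are then
independent standard normal vectors in the directions orthogonal to $e$. On
$\mathcal E$, the second form of Lemma \ref{lem:drift} applies with
$L=|S_{N_1}|+p^{2/3}$. It shows that, for $s\ge0$,
\[
|S''|\le C(p+L)+(|S'|-cn)_++s
\]
except with conditional probability $2e^{-\eta s}$. Together with
\eqref{eq:seed}, this gives constants $c_3,C_3>0$, not depending on $T$, such
that
\begin{equation}\label{eq:stored}
\E[|S''|^41_{\mathcal E}]=O(p^4),\quad P(|S''|\le C_3p)\to1,\quad
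\liminf P(\ip{S''}e\ge c_3p)\ge c_3 .
\end{equation}

\medskip\noindent{\bf Part III: using it.}
Put $\beta=1/(2R_0^2)=4\rho^2/\pi$. Since $q>q_c$, we have $1<\beta<2$. We can
therefore fix $A\in(1,2)$ with
\begin{equation}\label{eq:A}
A(2-\beta)<1 .
\end{equation}
Process the reserved units in batches of $2B$, maintaining a unit vector $u$
that starts at $e$. For each batch, draw $B$ independent auxiliary pairs, each
bivariate normal with standard marginals and correlation $1-A$. Match the $2B$
units to these $2B$ numbers by the rank of $\ip u{z_i}$, and pair and order the
units accordingly.

The differences in the batch are $d_i=a_iu+g_i$, where the $g_i$ are
independent standard normal vectors in $u^\perp$, independent of the $a_i$. The
empirical distributions of the projections and of the auxiliary numbers both
converge to $N(0,1)$ in mean squared $2$-Wasserstein distance. By
exchangeability of the pairs, each $a_i$ is therefore within $o(1)$ in $L^2$ of
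an $N(0,A)$ variable, and each of its moments is bounded. After the batch,
replace $u$ by $\tilde u/|\tilde u|$, where
\[
\tilde u=u-\frac\beta p\sum_{i\le B}a_id_i .
\]
No coin is used in this construction, so it defines an admissible order.

We follow $x=|S|^2/p^2$ and $y=\ip Su/p$ from batch to batch. Put
$r=(x-y^2)^{1/2}$ and $v=\{x+(A-1)y^2\}^{1/2}$. The following remainder bounds
hold in every fixed $L^s$, conditionally on the past and uniformly for bounded
$x$. We have $\ip{d_i}{d_l}=p1\{i=l\}+O(\sqrt p)$. So the inner product that
decides $\eps_i$ is
\[
h_i=p(ya_i+r\xi_i)+O(B\sqrt p),
\]
where the $\xi_i$ are standard normal and independent of the $a_i$. Also
\begin{align*}
|\tilde u|^2&=1+\frac{\beta^2-2\beta}p\sum a_i^2+O(B^2p^{-3/2}),\\
\Big\langle S+\sum\eps_id_i,\tilde u\Big\rangle
&=py+(1-\beta)\sum\eps_ia_i-\beta\sum a_i(ya_i+r\xi_i)+O(B^2p^{-1/2}).
\end{align*}
The event $|\tilde u|<1/2$ has probability smaller than any power of $1/p$, and
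it can be ignored because $y^2\le x$ always. The increments over a batch are
thus
\begin{align*}
\Delta x&=p^{-2}\sum\big(|d_i|^2+2\eps_ih_i\big),\\
\Delta y&=p^{-1}\sum\big\{(1-\beta)\eps_ia_i-\tfrac12\beta^2ya_i^2
-\beta ra_i\xi_i\big\}+o(B/p).
\end{align*}
By \eqref{eq:coin}, $\E[2\eps_ih_i]/p=-v/R_0+o(1)$. If $x$ is also bounded away
from zero, then $\E[\eps_ia_i]=-Ay/(2R_0v)+o(1)$.

Let each batch take time $B/p$. Both increments are $O(B/p)$ in $L^2$, so the
martingale parts have total variance $O(TB/p)\to0$. Stop the process if $x$
exceeds $C_3^2+T+1$. The interpolated paths on $[0,T]$ are then tight. Every
limit path is Lipschitz, has $x(0)\le C_3^2$ and $Y:=y^2\le x$, and solves
\begin{equation}\label{eq:ode}
\dot x=1-\frac v{R_0},\qquad
\dot Y=AY\Big(\frac{\beta-1}{R_0v}-\beta^2\Big),
\end{equation}
the second equation holding wherever $x>0$. Since $\dot x\le1$, the stopping
has no effect in the limit.

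\medskip\noindent{\bf Part IV: the limit falls below the equilibrium.}
In this part the constants do not depend on $T$. Put $w=x-R_0^2$. The first
equation in \eqref{eq:ode} reads
\begin{equation}\label{eq:w}
\dot w=-\lambda\{w+(A-1)Y\},\qquad\lambda=\frac1{R_0(v+R_0)} .
\end{equation}
Since $v\ge\sqrt x$, we have $\dot w\le-w/\{R_0(\sqrt x+R_0)\}$. So $x$ stays
bounded, $\lambda$ stays between two positive constants, and $w_+$ decays
exponentially. When $w>0$, the same inequality gives $\dot w\le-(\beta-Cw)w$.
As $w_+$ is integrable,
\begin{equation}\label{eq:fast}
w(t)\le Ce^{-\beta t}.
\end{equation}

Now suppose that $y(0)\ge c_3$. Because $\beta>1$, we have
$\dot Y\ge-A\beta^2Y$, so $Y$ stays positive. The ratio $\dot Y/Y$ is
decreasing in $v$ and equals $-A\beta(2-\beta)$ at $v=R_0$. By \eqref{eq:A}, we
can fix $\gamma$ with $A\beta(2-\beta)<\gamma<\beta$. There is then
$\delta_1>0$ such that $\dot Y\ge-\gamma Y$ whenever $w\le\delta_1$ and
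$Y\le\delta_1$. By \eqref{eq:fast}, the first condition holds after a fixed
time. Hence $Y(t)\ge ce^{-\gamma t}$ for all $t$. Integrating \eqref{eq:w} over
$[T-1,T]$ gives
\[
w(T)\le Ce^{-\beta T}-ce^{-\gamma T}.
\]

By \eqref{eq:stored}, this last bound holds with probability at least $c_3$,
while \eqref{eq:fast} holds almost surely. By \eqref{eq:crude} and
\eqref{eq:stored}, the variables $1_{\mathcal E}|S_{n/2}|^2/p^2$ are uniformly
integrable. Therefore
\[
\limsup\E|S_{n/2}|^2/p^2\le R_0^2+Ce^{-\beta T}-c\,c_3e^{-\gamma T}.
\]
Since $\gamma<\beta$, the right side is less than $R_0^2$ for large $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mse}]
Put $\boldsymbol\gamma=\Sigma^{1/2}\boldsymbol\beta$. Then
\[
\hat\tau-\tau=\frac2n\Big\{\sqrt2\ip{\boldsymbol\gamma}{S_{n/2}}
+\sum_i(2T_i-1)e_i\Big\},
\]
so $n\E(\hat\tau-\tau)^2=4\sigma_e^2+8\E\ip{\boldsymbol\gamma}{S_{n/2}}^2/n$.
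The average of this over the sphere $|\boldsymbol\gamma|=b$ is
$4\sigma_e^2+4b^2\E M(n)/p$, which gives the lower bound. The lexicographically
first minimizer of $\bar M$ is unchanged by a common orthogonal transformation
of the $z_i$. Under that order $\E[S_{n/2}S_{n/2}^T]$ is a multiple of the
identity, so the supremum equals the average. The same is true of the random
order.
\end{proof}

\begin{center}\Large\bf REFERENCES\end{center}
\begingroup\footnotesize
\begin{list}{}{\leftmargin30pt\itemindent-30pt\itemsep2pt\parsep0pt}
\item Efron, B. (1971). Forcing a sequential experiment to be balanced.
{\em Biometrika}, 58, 403--417.
\item Fiedler, C., Jackson, J., Lacker, D., and Niles-Weed, J. (2026). The
mean-field limit of online stochastic vector balancing. arXiv:2605.14149.
\item Hajek, B. (1982). Hitting-time and occupation-time bounds implied by
drift analysis with applications. {\em Advances in Applied Probability}, 14,
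502--525.
\item Krieger, A. M., Azriel, D., and Kapelner, A. (2019). Nearly random
designs with greatly improved balance. {\em Biometrika}, 106, 695--701.
\item Krieger, A. M., Azriel, D., and Kapelner, A. (2020). Better experimental
design by hybridizing binary matching with imbalance optimization.
arXiv:2012.03330.
\item Ma, W., Li, P., Zhang, L.-X., and Hu, F. (2024). A new and unified family
of covariate adaptive randomization procedures and their properties.
{\em Journal of the American Statistical Association}, 119, 151--162.
\item Ma, W., Qin, Y., Li, Y., and Hu, F. (2020). Statistical inference for
covariate-adaptive randomization procedures. {\em Journal of the American
Statistical Association}, 115, 1488--1497.
\item Montanari, A. (2008). Estimating random variables from random sparse
observations. {\em European Transactions on Telecommunications}, 19, 385--403.
\item Qin, Y., Li, Y., Ma, W., and Hu, F. (2016). Pairwise sequential
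randomization and its properties. arXiv:1611.02802.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global
cardinality constraints using SDP hierarchies. In {\em Proceedings of the
ACM--SIAM Symposium on Discrete Algorithms}.
\item Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of
covariate-adaptive randomization with a diverging number of covariates.
arXiv:2608.13442.
\item Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors
in high dimension. In {\em Proceedings of the Conference on Learning Theory}.
arXiv:1910.13972.
\end{list}
\endgroup

\end{document}
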